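# Uniform Risk Bounds for Isotonized Profile Likelihood Estimators of a Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee, Monni and Wells proved that their isotonized modified profile likelihood estimator improves on the sample covariance matrix $S$ when the population covariance is a multiple of the identity. The comparison is extended here to all covariance matrices, for normal data of dimension $p\ge2$ with $n\ge p$ degrees of freedom. The worst-case risk difference under Stein's loss is determined in closed form to within $19p/n$. It follows that the estimator dominates $S$ when $p\le n\le p^{3/2}/20$. Dominance fails when $n/p^{3/2}$ exceeds an absolute constant, so the exponent is exact. A damped version of the estimator, which also preserves the trace and is majorized by $S$, is shown to dominate $S$ under Stein's loss for all $n\ge p\ge2$, with a guaranteed gain of the optimal order $p^3/n^2$. Sharp deterministic bounds on the original eigenvalue estimates are also obtained.

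*Keywords:* covariance matrix, dominance, isotonic regression, Laguerre polynomials, majorization, Stein's loss.

## 1. Introduction

Let $S\sim\mathcal W_p(n,\Sigma/n)$ be the sample covariance matrix of $n+1$ independent normal vectors with positive definite covariance $\Sigma$. We assume throughout that $n\ge p\ge2$. Write $S=H\,\mathrm{diag}(l)H^T$, where $l_1>\dots>l_p>0$ almost surely. An orthogonally equivariant estimator keeps $H$ and replaces the overdispersed vector $l$ with a corrected one.

Banerjee, Monni and Wells [3] took the isotonic regression of the bias-corrected eigenvalues of Anderson [1] and Lawley [7]. They called the result the Isotonized Maximum Modified (profile) Likelihood Estimator (IMMLE), and its penalized version the IMPLE. Their Proposition 1 states that the IMMLE eigenvalues are positive, ordered and majorized by $l$. Their Proposition 4 states that, *if $\Sigma=cI$*, the risk of the IMMLE does not exceed that of $S$ under four losses. For other $\Sigma$ they give simulations, and conditions on the estimated risk when all or none of the eigenvalues are pooled. The sequel [2] constructs an estimator for $p>n$ and assesses its risk numerically.

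Some equivariant estimators are known to dominate $S$ for every $\Sigma$ under Stein's loss, among them the minimax estimators of Takemura [19], Dey and Srinivasan [4] and Perron [12]. These alter the trace of $S$. The closest relative of the IMMLE is Stein's isotonized estimator [17], whose correction is also singular at coincident eigenvalues. It is studied theoretically in [13] and numerically in [11]. Ledoit and Wolf [8, 9] obtain smooth counterparts of it, which are asymptotically optimal when $p/n$ converges and the population spectra are regular. We are not aware of an earlier result on dominance over all $\Sigma$ for the IMMLE, or for another trace-preserving equivariant estimator.

Our main result (Proposition 3) removes the assumption $\Sigma=cI$ under Stein's loss. It identifies the worst-case risk of the IMMLE to within $19p/n$, and shows that dominance sets in when $p$ is of order $n^{2/3}$. We also sharpen the positivity statement of [3] to best possible two-sided bounds (Proposition 1), and construct a damped estimator that dominates $S$ under Stein's loss for all $n\ge p\ge2$ (Proposition 5).

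Section 2 sets up the risk computation. Sections 3 and 4 describe the estimators and their deterministic properties. Section 5 contains the risk comparisons, and Section 6 concludes. The proofs are in the Appendices.

## 2. The distribution of the sample eigenvalues and Stein's loss

Put $\beta_i=(H^T\Sigma^{-1}H)_{ii}$. The density of $l$ is proportional to
$$\prod_i l_i^{(n-p-1)/2}\prod_{i<j}(l_i-l_j)\int_{O(p)}\exp\Big(-\frac n2\sum_i l_i\beta_i\Big)(dH),\tag{1}$$
where $(dH)$ is Haar measure. Let
$$\omega_i=E(\beta_i\mid l),\qquad z_i=n(l_i\omega_i-1).$$
Since $E\operatorname{tr}(\Sigma^{-1}S)=p$, we have $E\sum_i z_i=0$.

Stein's loss is $LS(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-p-\log\det(\hat\Sigma\Sigma^{-1})$. For $\hat\Sigma=H\,\mathrm{diag}(\phi(l))H^T$, the risk in excess of that of $S$ is
$$\Delta(\hat\Sigma,\Sigma)=E\sum_i\big\{\omega_i\phi_i-1-\log(\phi_i/l_i)\big\}.\tag{2}$$

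We will use $h(x)=x-\log(1+x)$ and
$$\tau_{ij}=\frac{l_i-l_j}{l_i+l_j},\qquad C_i=\sum_{j\ne i}\frac1{\tau_{ij}},\qquad C_i^0=p+1-2i,\qquad T_i=1+\frac{i-1}n .$$
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and set
$$M=|C^0|^2=\frac{p^3-p}{3}=2\binom p2+2\binom p3 .$$
The Anderson–Lawley estimates are
$$\tilde\lambda_i=l_i-\frac1n\sum_{j\ne i}\frac{l_il_j}{l_i-l_j}=l_i\Big(T_i-\frac{C_i-C_i^0}{2n}\Big).\tag{3}$$

## 3. The IMMLE and its penalized version

For $x\in\mathbb R^p$, let $\mathrm{iso}(x)$ be the nearest non-increasing vector. Its partial sums form the least concave majorant of the partial sums of $x$. On each of its blocks of constancy it equals the average of $x$, and $x\le x'$ componentwise implies $\mathrm{iso}(x)\le\mathrm{iso}(x')$ [14].

The IMMLE $\hat\Sigma^0$ has eigenvalues $\hat\lambda=\mathrm{iso}(\tilde\lambda)$. For $0\le\kappa<n$, the IMPLE $\hat\Sigma^\kappa$ has eigenvalues $\hat\lambda^\kappa=\mathrm{iso}(\tilde\lambda^\kappa)$, where
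$$\tilde\lambda_i^\kappa=\tilde\lambda_i-\frac\kappa n\,\frac{\operatorname{tr}S}{\operatorname{tr}S^2}\,l_i^2 .$$
By [3, Proposition 1], $\hat\lambda$ is positive and majorized by $l$, written $\hat\lambda\prec l$. In particular $\det\hat\Sigma^0\ge\det S$. Positivity can be made quantitative.

**Proposition 1. (Sharp bounds for the IMMLE)** *Let $\xi_1<\dots<\xi_p$ be the zeros of the Laguerre polynomial $L_p^{(2n-1)}$. For every $l$ and every $i$,*
$$2-\sqrt3<\frac{\xi_1}{2n}\le\frac{\hat\lambda_i}{l_i}\le\frac{\xi_p}{2n}<2+\sqrt3 .$$
*The inner bounds are attained, at $i=1$ and $i=p$ respectively, when $l_j=2n/\xi_j$ for all $j$.*

This is proved in Appendix A.

**Remark 1.** The correction in (3) is unbounded. After isotonization, however, no eigenvalue changes by a factor as large as four, whatever the spacing of the spectrum.

## 4. The Isotonized Damped Estimator (IDE)

Multiplying each term of the sum in (3) by $\tau_{ij}^2/2$ removes the singularity and gives
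$$\tilde\lambda_i^d=l_i-\frac1{2n}\sum_{j\ne i}\frac{l_il_j(l_i-l_j)}{(l_i+l_j)^2}=l_i\Big(1+\frac{\eta_i}{4n}\Big),\qquad \eta_i=\sum_{j\ne i}(\tau_{ij}^2-\tau_{ij}).\tag{4}$$
We call the estimator $\hat\Sigma^d$ with eigenvalues $\hat\lambda^d=\mathrm{iso}(\tilde\lambda^d)$ the IDE. It is scale equivariant and has no tuning parameter.

**Proposition 2. (The properties of the IDE)**

*a)* $\hat\lambda_1^d\ge\dots\ge\hat\lambda_p^d>0$;

*b)* $\operatorname{tr}\hat\Sigma^d=\operatorname{tr}S$;

*c)* $\sum_{i\le k}\hat\lambda_i^d<\sum_{i\le k}l_i$ *for* $1\le k<p$.

This is also proved in Appendix A.

**Remark 2.** These are the properties established for the IMMLE in [3, Proposition 1]. The price of damping is that the $n^{-1}$ term in the bias of the individual eigenvalues is no longer removed.

## 5. Risk Comparisons

We say that $\hat\Sigma$ *dominates* $S$ if its risk is strictly smaller at every positive definite $\Sigma$.

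### 5.1. Risk comparison of the IMMLE and the IMPLE with $S$

Define
$$G_{n,p}=\frac{p^3-p}{6n^2}-\sum_{k=1}^{p-1}h\Big(\frac kn\Big)=\frac{p(p-1)}{4n^2}+\sum_{k=1}^{p-1}\int_0^{k/n}\frac{t^2\,dt}{1+t}.\tag{5}$$
The $k$th integral divided by $(k/n)^3$ lies between $\log2-\frac12>0.193$ and $\frac13$. Summing the cubes gives
$$\frac{p^4}{21n^3}\le G_{n,p}\le\frac{p^2}{4n^2}+\frac{p^4}{12n^3}.\tag{6}$$

**Proposition 3. (The worst-case risk of the IMMLE)** *Under Stein's loss:*

*a) For all $n\ge p\ge2$,*
$$-G_{n,p}\le\sup_\Sigma\Delta(\hat\Sigma^0,\Sigma)\le-G_{n,p}+\frac{19p}n .$$

*b) There are absolute constants $c_0>0$ and $n_0$ such that the supremum is at least $-G_{n,p}+c_0p/n$ whenever $n\ge\max(p,n_0)$.*

*c) The IMMLE dominates $S$ if $p\le n\le p^{3/2}/20$. There is an absolute constant $c_1$ such that, if $n\ge c_1p^{3/2}$, its risk exceeds that of $S$ at some $\Sigma$.*

The upper bound is proved in Appendix B and the lower bounds in Appendix C. Part c) follows from a), b) and (6).

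**Remark 3.** If $p/n\to\gamma\in(0,1]$, the gain guaranteed over all $\Sigma$, divided by $n$, converges to
$$(1+\gamma)\log(1+\gamma)-\gamma-\gamma^2/2+\gamma^3/6>0 .$$
No bound on the condition number of $\Sigma$ is needed.

**Remark 4.** The terms of order $p^3/n^2$ cancel in (5). The remaining gain, of order $p^4/n^3$, competes with a cost of order $p/n$ caused by nearly equal eigenvalues. This balance gives the exponent $3/2$.

**Proposition 4. (The IMPLE with a data-dependent penalty)** *Let $\kappa$ be any statistic with values in $[0,\bar\kappa]$, where $\bar\kappa<n$ is a constant. For every $\Sigma$,*
$$\Delta(\hat\Sigma^\kappa,\Sigma)\le-G_{n,p}+19p/n-p\log(1-\bar\kappa/n).$$
*In particular, $\hat\Sigma^\kappa$ dominates $S$ under Stein's loss if $19+2\bar\kappa<p^3/(21n^2)$.*

The proof is in Appendix B. The result applies to the bootstrap choice of $\kappa$ in [3], provided the search is restricted to $[0,\bar\kappa]$.

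### 5.2. Risk comparison of the IDE with $S$

**Proposition 5. (Dominance in every dimension)** *For all $n\ge p\ge2$ and every $\Sigma$,*
$$\Delta(\hat\Sigma^d,\Sigma)\le-\frac{p^3-p}{140\,n^2}.$$

The proof is in Appendix B.

**Remark 5.** No estimator can guarantee a gain of larger order. By [6], the constant risk of $S$ exceeds the minimax risk by
$$-\sum_i\log(1+C_i^0/n)=-\tfrac12\sum_i\log\{1-(C_i^0/n)^2\}\le(1-\log2)\,p^3/n^2 .$$
For the inequality, note that $n^2$ times the left side decreases in $n$. At $n=p$ it is $p^3$ times a midpoint sum for the convex function $-\log 2x$ on $(0,1)$. We do not claim that the IDE is minimax.

### 5.3. Other loss functions

The remaining losses in [3, Proposition 4] are $LQ=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I)^2$, $L1=\sum_i|\hat\lambda_i-\lambda_i|/p$ and $L2=\sum_i(\hat\lambda_i-\lambda_i)^2/p$, where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma$. For these losses the comparison does not extend to all $\Sigma$.

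**Proposition 6.** *Let $n\ge p\ge2$. Under each of $LQ$ and $L1$, and under $L2$ if $n\ge3$, there is a $\Sigma$ at which the IMMLE has strictly larger risk than $S$.*

The proof is in Appendix C.

## 6. Conclusions

Under Stein's loss, the improvement of the IMMLE over $S$ extends from multiples of the identity to all covariance matrices once $p$ is a large enough multiple of $n^{2/3}$. It does not extend when $p$ is below a small multiple. Damping the correction gives dominance for all $n\ge p\ge2$ while keeping the trace and majorization properties.

The constants have not been optimized. The dominance range in Proposition 3 c) is non-empty only for $p\ge400$, so it does not cover the dimensions simulated in [3]. We have not determined whether the transition occurs at a single limiting value of $n/p^{3/2}$.

## Appendix A

This Appendix treats the deterministic properties. Let $\Phi(x,y)=xy/(x-y)$ and $F_k(l)=\sum_{i\le k<j}\Phi(l_i,l_j)$, with $F_0=F_p=0$. By antisymmetry,
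$$\sum_{i\le k}\tilde\lambda_i=\sum_{i\le k}l_i-\frac{F_k(l)}n,\qquad \sum_{i>k}\tilde\lambda_i=\sum_{i>k}l_i+\frac{F_k(l)}n .\tag{7}$$

**Lemma 1.** *For every $l$,*
$$\max_{1\le k\le p}\frac1k\sum_{i\le k}\tilde\lambda_i\ge\frac{\xi_1l_1}{2n},\qquad \min_{0\le k<p}\frac1{p-k}\sum_{i>k}\tilde\lambda_i\le\frac{\xi_pl_p}{2n}.$$

*Proof.* The Laguerre equation $xy''+(2n-x)y'+py=0$ gives Stieltjes' relations $2\sum_{j\ne i}(\xi_i-\xi_j)^{-1}=1-2n/\xi_i$ [18]. Hence all the estimates (3) equal $1$ at the vector $l_i^*=2n/\xi_i$. Also, on $x>y>0$ the function $\Phi$ is convex and decreasing in $x$, and convex and increasing in $y$.

Let $t=\max_k\sum_{i\le k}l_i/\sum_{i\le k}l_i^*$, attained at $k$, and put $m=tl^*$. Then $(l_i)_{i\le k}\prec(m_i)_{i\le k}$, and $(l_j)_{j>k}$ is weakly submajorized by $(m_j)_{j>k}$. If $k<p$, this implies $l_k\ge m_k>m_{k+1}\ge l_{k+1}$. The standard inequalities for sums of convex functions [10] therefore give
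$$F_k(l)\le\sum_{i\le k<j}\Phi(m_i,l_j)\le F_k(m).$$
By (7), $\sum_{i\le k}\tilde\lambda_i\ge kt\ge kl_1/l_1^*$, which is the first claim.

For the second, let $t=\min_k\sum_{i>k}l_i/\sum_{i>k}l_i^*$, attained at $k$, and again put $m=tl^*$. Now $(l_j)_{j>k}\prec(m_j)_{j>k}$, and $(l_i)_{i\le k}$ is weakly supermajorized by $(m_i)_{i\le k}$. The same two inequalities hold, so $\sum_{i>k}\tilde\lambda_i\le(p-k)t\le(p-k)l_p/l_p^*$. $\square$

*Proof of Proposition 1.* Let $\{s,\dots,t\}$ be the block containing $i$. By the concave majorant property, the averages of $\tilde\lambda$ over $\{s,\dots,k\}$, $k\ge s$, are at most $\hat\lambda_i$. Its averages over $\{k,\dots,t\}$, $k\le t$, are at least $\hat\lambda_i$.

Deleting $l_1,\dots,l_{s-1}$ can only decrease the remaining estimates (3). Apply Lemma 1 to $(l_s,\dots,l_p)$. By interlacing, the zeros of $L_k^{(2n-1)}$ with $k\le p$ lie in $[\xi_1,\xi_p]$, so $\hat\lambda_i\ge\xi_1l_s/(2n)\ge\xi_1l_i/(2n)$. Similarly, deleting $l_{t+1},\dots,l_p$ can only increase the remaining estimates, so $\hat\lambda_i\le\xi_pl_t/(2n)\le\xi_pl_i/(2n)$. At $l^*$ we have $\hat\lambda_i/l_i^*=\xi_i/(2n)$.

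The $\xi_i$ are the eigenvalues of the Jacobi matrix $J$ with $J_{kk}=2n+2k$ and $J_{k-1,k}=\sqrt{k(k-1+2n)}$, indexed by $0,\dots,p-1$. For a unit vector $x$, put $m=\sum_k kx_k^2<n$. The Cauchy–Schwarz inequality gives $|x^TJx-2n-2m|\le2\sqrt{m(m+2n)}$, and the outer bounds follow. $\square$

*Proof of Proposition 2.* Since $\eta_i\ge-(p-1)/4$, the vector $\tilde\lambda^d$ is positive, which gives a). The summands in (4) are antisymmetric, and positive for $i<j$. Thus b) and c) hold for $\tilde\lambda^d$. They pass to the least concave majorant because $k\mapsto\sum_{i\le k}l_i$ is strictly concave. $\square$

## Appendix B

This Appendix contains the upper bounds on the risk. Gradients and divergences are taken in the coordinates $y_i=\log l_i$. The first two lemmas are known tools, proved here in the form we need. The ordering in Lemma 2 is due to Sheena and Takemura [15], and Lemma 3 is a version of the Stein–Haff identity [5, 17].

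**Lemma 2.** *We have $\omega_1\le\dots\le\omega_p$ and $\partial\omega_i/\partial l_i\le0$. Moreover, $\langle\omega,\mathrm{iso}(x)\rangle\le\langle\omega,x\rangle$ for every $x$.*

*Proof.* For $i<j$, exchanging columns $i$ and $j$ of $H$ preserves Haar measure. It changes the sign of $\beta_j-\beta_i$ and multiplies the integrand in (1) by $\exp\{-\frac n2(l_i-l_j)(\beta_j-\beta_i)\}$. Symmetrizing gives $\omega_j\ge\omega_i$. Differentiation gives $\partial\omega_i/\partial l_i=-\frac n2\operatorname{Var}(\beta_i\mid l)$. The last claim follows by summation by parts, since $\mathrm{iso}(x)-x$ has non-negative partial sums and total sum zero. $\square$

**Lemma 3.** *Let $u(l)\in\mathbb R^p$ be locally Lipschitz with $E|u|^3<\infty$. If $\operatorname{div}u$ is bounded on one side by an integrable function, then it is integrable and*
$$E\langle z,u\rangle=E\{\langle C,u\rangle+2\operatorname{div}u\}.$$

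*Proof.* By (1), the density $\pi$ of $y$ satisfies $2\nabla\log\pi=C-z$. The factor $\prod(l_i-l_j)$ ensures that $E|\tau_{ij}|^{-3/2}<\infty$. All moments of $z$ are finite, because $\omega$ is bounded.

Take a smooth non-increasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The functions $\chi_k=\chi(|y|/k)\prod_{i<j}\chi(1/(k\tau_{ij}))$ are compactly supported in $\{y_1>\dots>y_p\}$ and increase to $1$. Their gradients tend to zero and are bounded by a constant times $\sum_{i<j}1/\tau_{ij}$. Now let $k\to\infty$ in $\int\operatorname{div}(\chi_k\pi u)\,dy=0$. Monotone convergence applies to the term containing $\operatorname{div}u$, after subtracting the integrable bound. Dominated convergence applies to the other terms by Hölder's inequality. $\square$

When $r_i=\phi_i/l_i$ satisfies the assumptions of Lemma 3, (2) becomes
$$\Delta=E\Psi(r),\qquad\Psi(r)=\sum_ih(r_i-1)+\frac{\langle C,r\rangle+2\operatorname{div}r}n .\tag{8}$$

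We next regularize $C$ with a kernel of Cauchy type, a device also used in [9]. For $\epsilon>0$ let
$$q(t)=\frac{\epsilon(1-t^2)}{t^2+\epsilon},\qquad g(t)=\frac{1-q(t)}t=\frac{(1+\epsilon)t}{t^2+\epsilon},\qquad q_{ij}=q(\tau_{ij})\in[0,1],$$
$$U_i=\sum_{j\ne i}g(\tau_{ij}),\qquad\rho_i=\sum_{j\ne i}q_{ij},\qquad Q_1=\sum_{i<j}q_{ij},\qquad Q_2=\sum_{i<j}q_{ij}^2 .$$

For a triple $i<j<k$, write
$$(a,b,c)=(\tau_{ij},\tau_{jk},\tau_{ki}),\qquad f=-(ab+bc+ca),\qquad e=(abc)^2 .$$
Sums and products without indices are cyclic in $(a,b,c)$. The addition formula for $\tanh$ gives $a+b+c=-abc$. Hence $\sum a^2=2f+e$ and $\prod(1\pm a)=1-f$. In particular $0\le f<1$.

**Lemma 4.** *There are $X,Y\ge0$, depending on $l$ and $\epsilon$, such that*
$$\begin{aligned}
\epsilon(\langle C,U\rangle-M)&=2Q_1+(3+\epsilon)X+(1-\epsilon)Y,\\
\epsilon(|U|^2-M)&=2(1-\epsilon)Q_1-2Q_2-2\epsilon X+2Y,\\
\epsilon\operatorname{div}U&=2Q_2-(1-\epsilon)Q_1,\\
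3X+2Y&\ge\tfrac12|\rho|^2-Q_2,\\
3X-Y&\ge-\tfrac12p-4Q_2+(1-4\epsilon)Q_1 .
\end{aligned}$$

*Proof.* Expand each quantity over unordered pairs and triples of indices. We have $(1+\epsilon)/(t^2+\epsilon)=1+q(t)/\epsilon$ and $\partial\tau_{ij}/\partial y_i=(1-\tau_{ij}^2)/2$. A pair with $q=q_{ij}$ therefore contributes
$$2+2q/\epsilon,\qquad2(1-q)(1+q/\epsilon),\qquad q(2q-1+\epsilon)/\epsilon,\qquad2q^2$$
to $\langle C,U\rangle$, $|U|^2$, $\operatorname{div}U$ and $|\rho|^2$, respectively.

For a triple, expansion in elementary symmetric functions gives
$$\begin{gathered}
\Pi:=\prod(a^2+\epsilon)=\epsilon(\epsilon+f)^2+(1+\epsilon)^2e,\\
\sum\frac\Pi{a^2+\epsilon}=(\epsilon+f)(3\epsilon+f)+2(1+\epsilon)e,\qquad
\sum\frac{a\,\Pi}{a^2+\epsilon}=-abc\{(1-\epsilon)f+3\epsilon+\epsilon^2\},\\
\sum ab(c^2+\epsilon)=-e-\epsilon f,\qquad\sum(1-a^2)(1-b^2)=(1-f)(3-f).
\end{gathered}$$
Put $X'=\epsilon^3(1-f)/\Pi$ and $Y'=\epsilon^2f(1-f)/\Pi$. The contributions of the triple to $\langle C,U\rangle$, $|U|^2$ and $|\rho|^2$ are then
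$$\begin{aligned}
\sum\frac{g(a)}a-\Big(\sum g(a)\Big)\Big(\sum\frac1a\Big)&=2+\frac{(3+\epsilon)X'+(1-\epsilon)Y'}\epsilon,\\
-2\sum g(a)g(b)&=2+\frac{2Y'-2\epsilon X'}\epsilon,\\
2\sum q(a)q(b)&=6X'+2(2-\epsilon)Y' .
\end{aligned}$$
Let $X$ and $Y$ be the sums of $X'$ and $Y'$ over all triples. The first four statements follow.

For the fifth, let $\zeta_j=l_j(1-\mathrm i/\sqrt\epsilon)$ and
$$K_{jk}=\frac{2\sqrt{l_jl_k}}{\zeta_j+\bar\zeta_k}=\sqrt{1-\tau_{jk}^2}\;\frac{\epsilon+\mathrm i\sqrt\epsilon\,\tau_{jk}}{\tau_{jk}^2+\epsilon}.$$
This is the Gram matrix of the functions $\sqrt{2l_j}\exp(-\zeta_jt)$ in $L^2(0,\infty)$. Both $K$ and its entrywise conjugate $\bar K$ are positive semidefinite, so $\operatorname{tr}(K^2\bar K)\ge0$. In this trace the terms with three equal indices contribute $p$. A pair contributes
$$4\operatorname{Re}K_{jk}^2+2|K_{jk}|^2=\frac{8q^2-(2-6\epsilon)q}{1+\epsilon}\le8q^2-2(1-4\epsilon)q .$$
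A triple contributes $2\epsilon^2(1-f)(3\epsilon-f)/\Pi=2(3X'-Y')$. Summing gives the claim. $\square$

*Proof of the upper bound in Proposition 3.*

*Step 1: reduction.* Let $s_i=l_i/\hat\lambda_i$ and $\Gamma=\sum_i\log(T_is_i)$. Lemma 2, (3) and $\sum_i C_i=0$ give
$$E\langle\omega,\hat\lambda\rangle\le E\langle\omega,\tilde\lambda\rangle=p+\frac{p(p-1)}{2n}-\frac{E\langle z,C\rangle}{2n^2}.$$
Lemma 2 also gives $\operatorname{div}z\le n\sum_i l_i\omega_i$. Lemma 3 with $u=z$ then yields $E\langle z,C\rangle\ge E|z|^2-2np$. From (2) and (5),
$$\Delta(\hat\Sigma^0,\Sigma)\le-G_{n,p}+\frac pn-\frac{E|z|^2-M}{2n^2}+E\Gamma .\tag{9}$$
For a smooth bounded $u$ with bounded divergence, $|z|^2\ge2\langle z,u\rangle-|u|^2$ and Lemma 3 give
$$E|z|^2\ge E\{2\langle C,u\rangle+4\operatorname{div}u-|u|^2\}.\tag{10}$$

Suppose first that $p\le37$, and take $u=C^0$. Since $\langle C,C^0\rangle=2\sum_{i<j}(j-i)/\tau_{ij}\ge M$, we get $E|z|^2\ge M$. Since $\det\hat\Sigma^0\ge\det S$, we have $\Gamma\le\sum_i\log T_i\le p(p-1)/(2n)\le18p/n$. The bound follows from (9).

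From now on $p\ge38$, and we take $\epsilon=1/(4n)\le1/152$.

*Step 2: a bound on $\Gamma$.* Since $\hat\lambda$ consists of block averages, $\sum_i\tilde\lambda_i/\hat\lambda_i=p$. By (3),
$$\sum_i(T_is_i-1)=\frac{\langle C-C^0,s\rangle}{2n}.$$
For $i<j$, the ordering $\hat\lambda_i\ge\hat\lambda_j$ gives $s_i-s_j\le\tau_{ij}(s_i+s_j)$. Proposition 1 gives $s_i<2+\sqrt3<4$. Hence
$$\langle C-U,s\rangle=\sum_{i<j}q_{ij}\frac{s_i-s_j}{\tau_{ij}}\le8Q_1 .$$

We also have $h(T_is_i-1)\ge\frac3{16}(s_i-1/T_i)^2$. To see this, put $x=T_is_i-1$ and $x_0=1+\sqrt3$. The function $h(x)/x^2$ is decreasing and equals $0.189\ldots>3/16$ at $x_0$, which settles the case $x\le x_0$. If $x>x_0$, convexity gives $h(x)\ge\frac3{16}xx_0$, and $x\le(x_0+1)T_i-1\le x_0T_i^2$.

Let $V=U-C^0$. Since $\Gamma=\sum_i(T_is_i-1)-\sum_i h(T_is_i-1)$, these three facts give
$$\Gamma\le\frac{4Q_1}n+\sum_i\Big\{\frac{V_is_i}{2n}-\frac3{16}\Big(s_i-\frac1{T_i}\Big)^2\Big\}\le\frac{4Q_1}n+\frac1{2n}\sum_i\frac{V_i}{T_i}+\frac{|V|^2}{3n^2}.$$
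With $v_{ij}=g(\tau_{ij})-1$ for $i<j$,
$$\sum_i\frac{V_i}{T_i}=\sum_{i<j}\frac{(j-i)v_{ij}}{nT_iT_j},\qquad|V|^2=|U|^2-M-4\sum_{i<j}(j-i)v_{ij}.$$
The resulting coefficient of $v_{ij}$ is $-\frac{j-i}{n^2}\big(\frac43-\frac1{2T_iT_j}\big)$, which lies in $[-\frac4{3n},0]$. Furthermore $v_{ij}\ge-q_{ij}^2$, because $g(t)\ge1$ for $\epsilon\le t\le1$ and $g(t)\ge2(1-q(t))\ge1-q(t)^2$ for $0<t\le\frac12$. We conclude that
$$\Gamma\le\frac2n\Big\{\frac23\epsilon(|U|^2-M)+2Q_1+\frac23Q_2\Big\}.\tag{11}$$

*Step 3: combining the bounds.* Insert (11), and (10) with $u=U$, into (9). As $1/(2n^2)=2\epsilon/n$, we obtain $\Delta\le-G_{n,p}+p/n+(2/n)E\,\Xi$, where
$$\Xi=-2\epsilon(\langle C,U\rangle-M)-4\epsilon\operatorname{div}U+\tfrac53\epsilon(|U|^2-M)+2Q_1+\tfrac23Q_2 .$$
The three identities of Lemma 4 and $\frac43+2\epsilon\le\frac75$ give
$$\Xi\le\tfrac{16}3Q_1-\tfrac{32}3Q_2-6X+\tfrac75Y .$$
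Now $6X-\frac75Y=\frac15(3X+2Y)+\frac95(3X-Y)$. Apply the two inequalities of Lemma 4. The coefficient of $Q_2$ becomes $-\frac{32}3+\frac{37}5<0$, and that of $Q_1$ becomes $\frac{16}3-\frac95(1-4\epsilon)<\frac{18}5$. Since $2Q_1=\sum_i\rho_i$,
$$\Xi\le\sum_i\frac{9+18\rho_i-\rho_i^2}{10}\le9p .$$
Thus $\Delta\le-G_{n,p}+19p/n$. $\square$

*Proof of Proposition 4.* Since $\tilde\lambda^\kappa\le\tilde\lambda$, we have $\hat\lambda^\kappa\le\hat\lambda$, so the trace term of the loss does not increase. By the ordering of $l$ and (7),
$$\frac{\operatorname{tr}S}{\operatorname{tr}S^2}\sum_{i>k}l_i^2\le\sum_{i>k}l_i\le\sum_{i>k}\tilde\lambda_i,$$
with equalities at $k=0$. The partial sums of $\tilde\lambda^\kappa$ are therefore at most those of $(1-\kappa/n)\tilde\lambda$, and the totals agree. Taking least concave majorants gives $\hat\lambda^\kappa\prec(1-\kappa/n)\hat\lambda$, so $\det\hat\Sigma^\kappa\ge(1-\kappa/n)^p\det\hat\Sigma^0$. Hence, for every sample,
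$$LS(\hat\Sigma^\kappa,\Sigma)\le LS(\hat\Sigma^0,\Sigma)-p\log(1-\bar\kappa/n).$$
Now apply Proposition 3 a). The stated condition implies $\bar\kappa<n/2$, so $-\log(1-\bar\kappa/n)\le2\bar\kappa/n$, and dominance follows from (6). $\square$

*Proof of Proposition 5.* Isotonizing the positive vector $\tilde\lambda^d$ cannot increase (2), by Lemma 2 and the arithmetic–geometric mean inequality on each block. So it suffices to bound (8) with $r_i=1+\eta_i/(4n)$. Here $r_i-1>-1/16$, which gives $h(r_i-1)\le\frac8{15}(r_i-1)^2$. Writing $Z=\langle C,\eta\rangle+2\operatorname{div}\eta$,
$$\Delta(\hat\Sigma^d,\Sigma)\le\frac1{4n^2}E\Big\{\frac8{15}\Big(\frac{|\eta|^2}4+Z\Big)+\frac7{15}Z\Big\}.\tag{12}$$

A pair contributes $-2-2(1-\tau_{ij}^2)\le-2$ to $Z$, and $2\tau_{ij}^2(1+\tau_{ij}^2)\le4$ to $|\eta|^2$. For a triple, put $\nu=\sum ab(a-b)=(a-b)(b-c)(a-c)$. Using $a+b=-c(1+ab)$, its contributions to $Z$ and $|\eta|^2$ are
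$$\sum\frac{(a+b)(1+b-a)}c=f-3+\nu,\qquad2\sum(a^2+a)(b^2-b)=2(f^2+2e+f-\nu).$$
We have $a,b>0$ and $\max(a,b)\le-c<1$. If $a\le b$, then $\nu\le0$. If $a>b$, then $(a-b)(b-c)\le\min(1-b^2,a|c|)$. In both cases
$$\nu\le2(1-b^2)\le2(1-e),\qquad\nu\le\sum a^2 .$$
The contribution of a triple to $|\eta|^2/4+Z$ is thus $\frac12f^2+\frac32f+e+\frac12\nu-3\le0$. It follows that
$$\frac{|\eta|^2}4+Z\le-\binom p2 .\tag{13}$$

Let $m$ be the average of $\tau_{ij}^2$ over all pairs, so that $\sum_i\eta_i=p(p-1)m$. If $m\ge\frac12$, then $|\eta|^2\ge p(p-1)^2/4$, and (13) gives $-Z\ge(p^3-p)/16$. If $m<\frac12$, then $f+\nu\le\frac32\sum a^2$ gives
$$-Z\ge2\binom p2+\Big(3-\frac92m\Big)\binom p3\ge\frac{p^3-p}8 .$$
By (12) and (13), $\Delta\le-7(p^3-p)/(960n^2)$, which implies the claim. $\square$

## Appendix C

This Appendix contains the lower bounds. They use population eigenvalues that separate into infinitely dispersed groups, a method due to Takemura and Sheena [16, 20].

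Partition the indices into consecutive groups. Let $W\sim\mathcal W_p(n,\Sigma_0/n)$ with $\Sigma_0$ diagonal, and put $S=DWD$ and $\Sigma=D\Sigma_0D$. Here $D$ is diagonal, with entries $\delta^k$ on the $k$th group.

As $\delta\to0$, the sample eigenvalues of the $k$th group, divided by $\delta^{2k}$, converge almost surely. The limits are the eigenvalues of the Schur complement of the $k$th diagonal block of $W$ with respect to the preceding groups. This is seen by letting $\delta\to0$ in $\det(W-x\delta^{2k}D^{-2})$, after dividing the rows of the later groups by their diverging factors. If the group starts at index $i$, the Schur complement is Wishart with $n-i+1$ degrees of freedom, and its scale matrix is the corresponding block of $\Sigma_0/n$. By Proposition 1, different groups are not pooled once $\delta$ is small.

*Proof of the lower bounds in Proposition 3.* The vector $r_i=\hat\lambda_i/l_i$ is locally Lipschitz, and bounded by Proposition 1. Differentiating the averages over the blocks $B$ gives, almost everywhere,
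$$\operatorname{div}r=\sum_B\Big\{1+\frac1{n|B|}\sum_{i\in B,\,j\notin B}\frac{l_j^2}{(l_j-l_i)^2}-\sum_{i\in B}r_i\Big\}\ge-4p .\tag{14}$$
So (8) holds. The ordering of $\hat\lambda$ gives
$$\langle C,r\rangle=\sum_{i<j}\frac{r_i-r_j}{\tau_{ij}}\ge-\sum_{i<j}(r_i+r_j).$$
Thus $\Psi(r)$ is bounded below, and Fatou's lemma applies as $\delta\to0$.

For a singleton group $\{i\}$ we have $r_i\to T_i$ and $C_i\to C_i^0$, and its term in (14) tends to zero. Its limiting contribution to $\Psi$ is $\psi_i=h(T_i-1)+C_i^0T_i/n$. Since $\sum_i\psi_i=-G_{n,p}$, taking only singletons proves the lower bound in a).

For b), take the first $\lceil p/4\rceil$ groups to be pairs and the rest singletons. Consider a pair $\{i,i+1\}$. It has $T_i\le3/2$ and $m=n-i+1\ge n/2$. Let $\tau$ be the limit of $\tau_{i,i+1}$, and put $w=(1-\tau)/(2n\tau)$. Then
$$(C_i,C_{i+1})\to(C_i^0+2nw,\;C_{i+1}^0-2nw).$$
Denote by $\mathcal E$ the limiting contribution of the pair to $\Psi$, minus $\psi_i+\psi_{i+1}$.

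If $\tau^2>1/(2nT_i+1)$, the pair is not pooled. Then $(r_i,r_{i+1})\to(T_i-w,T_{i+1}+w)$, and its terms in (14) tend to $2nw^2+2w$ in total. The changes in $\langle C,r\rangle$ and $2\operatorname{div}r$ cancel, leaving
$$\mathcal E=-\log\Big(1-\frac{w^2+w/n}{T_iT_{i+1}}\Big)\ge\frac{w^2}4 .$$

If $\tau^2<1/(2nT_i+1)$, the pair is pooled. Then $(r_i,r_{i+1})\to(T_i/(1+\tau),T_i/(1-\tau))$, and its term in (14) tends to $T_i-2T_i/(1-\tau^2)$. This gives
$$\mathcal E=\frac{2T_i(n+p-2i-3)\tau^2}{n(1-\tau^2)}-\frac{4T_i}n-\frac{n+p-2i-1}{n^2}+\log\Big\{(1-\tau^2)\Big(1+\frac1{nT_i}\Big)\Big\}.$$
The first term is at least $-1/n^2$ and the logarithm is positive, so $\mathcal E\ge-8/n$.

Pooling implies $m\tau^2<\frac12$. Hence, almost surely,
$$n\mathcal E\ge\frac{(1-\tau)^2}{32\,m\tau^2}\,\mathbf 1\{m\tau^2\ge\tfrac12\}-8\cdot\mathbf 1\{m\tau^2<\tfrac12\}.$$
Choose the entries of $\Sigma_0$ on this pair to be $1\pm\theta/\sqrt m$. The law of $\tau$ then depends only on $m$ and $\theta$. By the central limit theorem for the $2\times2$ Schur complement, $\sqrt m\,\tau$ converges in law to $|N|$ as $m\to\infty$, where $N\sim\mathcal N_2((\theta,0),I)$. The right side above is bounded, so its expectation converges to
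$$E\Big[\frac{\mathbf 1\{|N|^2\ge1/2\}}{32|N|^2}\Big]-8P(|N|^2<\tfrac12).$$
For large $\theta$, the first term is at least a constant times $\theta^{-2}$, while the second is at most $8\exp\{-(\theta-1)^2/2\}$. Fix $\theta$ so that the difference is positive. Since $m\ge n/2$, there are $c_0>0$ and $n_0$ such that $E\mathcal E\ge4c_0/n$ for every pair when $n\ge n_0$. Summing over the pairs proves b). $\square$

*Proof of Proposition 6.*

*Quadratic loss.* Take singleton groups and $\Sigma_0=I$. The matrix $B=D^{-1}H\,\mathrm{diag}(l)^{1/2}$ satisfies $BB^T=W$, and its entries above the diagonal tend to zero. Up to signs, its columns therefore converge to the columns $B_i$ of the lower Cholesky factor of $W$. Hence
$$\begin{aligned}
LQ(\hat\Sigma^0,\Sigma)&\to\operatorname{tr}\Big(W-I+\sum_i(T_i-1)B_iB_i^T\Big)^2\\
&\ge\operatorname{tr}(W-I)^2+2\sum_i(T_i-1)B_i^T(W-I)B_i .
\end{aligned}$$
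The first term on the last line is $LQ(S,\Sigma)$. By Bartlett's decomposition, $n|B_i|^2\sim\chi^2_m$ with $m=n+p-2i+1$, and $E(B_k^TB_i)^2=m/n^2$ for $k<i$. Thus
$$EB_i^T(W-I)B_i\ge\frac{m(m+2)+(i-1)m-nm}{n^2}=\frac{m(p-i+2)}{n^2}>0 .$$
Fatou's lemma gives the claim.

*Eigenvalue losses.* Take $\Sigma=\mathrm{diag}(1,\delta,\delta',\dots,\delta')$ and let $\delta'\to0$. By Proposition 1, the last $p-2$ estimates tend to zero and the first two tend to the bivariate IMMLE. All estimates are bounded by $\operatorname{tr}S$. By dominated convergence it suffices to treat $p=2$ and $\Sigma=\mathrm{diag}(1,\delta)$ with $\delta$ small. We omit the factor $1/p$ in the losses.

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$, $u=W_{11}$ and $v=W_{22}-W_{12}^2/W_{11}$. Then $nu$, $nv$ and $n(W_{22}-v)$ are independent, with laws $\chi^2_n$, $\chi^2_{n-1}$ and $\chi^2_1$. We have $l_1l_2=\delta uv$, $l_1+l_2=u+\delta W_{22}$, $l_1\ge u$ and $l_2\le\delta v$. The IMMLE is $(l_1-\mu,l_2+\mu)$, where
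$$\mu=\min\Big\{\frac{\delta uv}{n(l_1-l_2)},\frac{l_1-l_2}2\Big\},$$
and $\mu\le3\delta v$ by Proposition 1. As $\delta\to0$, we have $l_1\to u$, $l_2/\delta\to v$ and $\mu/\delta\to v/n$.

Under $L1$, dominated convergence and convexity show that the risk difference divided by $\delta$ tends to a limit that is at least
$$\frac1nE\big[v\{\operatorname{sgn}(1-u)+\operatorname{sgn}(v-1)\}\big]=\frac{2Ev}n\big\{P(\chi^2_{n+1}>n)-P(\chi^2_n>n)\big\}>0 .$$

Under $L2$, the loss difference is
$$2\mu^2-2\mu(l_1-l_2)+2(1-\delta)\mu\ge2\{(1-\delta)\mu-\delta uv/n\}.$$
We always have $\mu\ge(\delta v/n)(1-16\delta W_{22}/u)$. Without pooling this follows from $l_1-l_2\le u+\delta W_{22}$. With pooling, Proposition 1 gives $l_1\le16l_2$, so the right side is non-positive.

Moreover $\delta^{-2}(\mu-\delta v/n)\to v(2v-W_{22})/(nu)$, and $E\{v(2v-W_{22})\}=Ev$. For $n\ge3$ we have $E(1/u)=n/(n-2)$, so Fatou's lemma applies and gives
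$$E\mu\ge\frac{\delta Ev}n\Big\{1+\frac{n\delta}{n-2}+o(\delta)\Big\}.$$
The risk difference is therefore at least $4\delta^2Ev/\{n(n-2)\}+o(\delta^2)$, which is positive for small $\delta$. $\square$
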